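# Self-distillation can be convex: Learning one-step generators with a single convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching learns a many-step generative model by minimizing a convex loss. Methods that train flow maps and consistency models from scratch give up this property: they use a nonconvex loss, or stop-gradient updates that need not be the gradient of any loss. Here we show that one-step generation requires neither. We construct a self-distillation objective that is convex in the model for every training sample, uses no teacher, stop-gradient or simulation, and has the flow map as its unique minimizer. It gives the Eulerian residual a Jacobian-dependent weight, which we prove is extremal. This objective needs a bound on the Lipschitz constant of the flow map, which can be exponentially large for multimodal data. Our main theorem removes that requirement by interleaving the flow with randomized rounding. For each dimension $d$ and accuracy $\varepsilon$, we give one convex loss with weights polynomial in $d$ and $1/\varepsilon$. For every target in the unit ball, every model within $\varepsilon$ of the optimal loss is a one-step generator with Wasserstein error at most $4\varepsilon$. As a consequence, stochastic gradient descent trains linear and kernel one-step generators from scratch at the usual convex rate, even under misspecification.

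## 1 Introduction

Flows and diffusions are trained by least-squares regression (Lipman et al., 2023; Albergo et al., 2023). The loss is convex in the learned function, and a training sample costs one model evaluation. With a stochastic sampler, the excess loss controls the sampling error with polynomial constants for any bounded target (Chen et al., 2023b). The drawback is that each generated sample takes many evaluations.

Consistency models and their extensions remove this drawback by learning the *flow map* of the probability flow (Song et al., 2023; Frans et al., 2025; Geng et al., 2025). Boffi et al. (2025) unified these methods as *self-distillation*, in which one network learns a velocity and distills it at the same time. Their Lagrangian, Eulerian and progressive objectives have the correct minimizer, but all three are nonconvex and are trained with stop-gradients. Their error bounds are also exponential in a Lipschitz constant.

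There is reason to suspect that nonconvexity is the price of one-step sampling. The maps $x\mapsto x$ and $x\mapsto -x$ both preserve a standard Gaussian, while their average collapses it to a point. Hence no loss that depends only on the generated law can be both correct and convex. Flow maps resolve this ambiguity, but their defining equations multiply or compose the unknowns. Can a one-step generator be learned from data by convex minimization at all? In this work,

> *We show that one-step generation is a convex problem, with a constant number of model evaluations per training sample and polynomial error bounds for every bounded target.*

Convexity always refers to the learned function, as it does for flow matching. Our main contributions are:

1. **An exact convex objective.** A reweighting of Eulerian self-distillation is jointly convex in the velocity and the map. It recovers the flow map exactly, and its excess bounds the squared Wasserstein error (Theorem 2.3).
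2. **A characterization.** Our penalty is the largest convex one of its kind. No finite convex sample loss can compose the network with itself, as the Lagrangian and progressive losses do (Propositions 2.4 and 2.5).
3. **Polynomial guarantees for all bounded targets.** A dithered version of the objective controls the one-step error with no Lipschitz, log-concavity or density assumption (Theorem 2.6). For discrete data, a related loss is exact for every target (Proposition 2.7).
4. **Convergence of training.** Stochastic gradient descent satisfies a nonasymptotic oracle inequality for the one-step error (Proposition 3.1).

All proofs are in the appendix.

## 2 Theoretical framework

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\sharp$ for the pushforward.

### 2.1 Interpolants and flow maps

**Interpolants.** Let $I_t=\alpha_tx_0+\beta_tx_1$ be a stochastic interpolant with $C^1$ coefficients between a base $\rho_0$ and a target $\rho_1$ on $\mathbb R^d$, both with finite second moments. Let $\rho_t$ be its law and $b_t(x)=\mathbb E[\dot I_t\mid I_t=x]$ its drift. For a horizon $T\in(0,1]$, the flow matching loss is

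$$
\mathcal L_b(\hat b)=\int_0^T\mathbb E|\hat b_s(I_s)-\dot I_s|^2ds=\mathcal L_b(b)+\int_0^T\mathbb E|\hat b_s(I_s)-b_s(I_s)|^2ds. \tag{1}
$$

**Assumption 2.1.** *The drift $b$ is $C^1$ on $[0,T]\times\mathbb R^d$ and has a bounded spatial Jacobian.*

For the linear interpolant with an independent Gaussian base, this holds for every compactly supported target and every $T<1$ (Lemma A.1).

**Flow maps.** The flow map $X_{s,t}$ sends $x_s$ to $x_t$ along solutions of $\dot x_t=b_t(x_t)$. Under Assumption 2.1 it is $C^1$, and it satisfies (Albergo et al., 2023; Boffi et al., 2024)

$$
X_{s,t}\sharp\rho_s=\rho_t,\qquad \partial_sX_{s,t}+\nabla X_{s,t}\,b_s=0. \tag{2}
$$

**Self-distillation.** Following Boffi et al. (2025), a model is a $C^1$ function $\hat v_{s,t}(x)$ for $0\le s\le t\le T$. It defines a map $\hat X_{s,t}(x)=x+(t-s)\hat v_{s,t}(x)$ and a velocity $\hat v_{s,s}$, whose loss (1) we denote by $\mathcal L_b(\hat v)$. At a training point we abbreviate

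$$
a=\partial_s\hat X_{s,t}(I_s),\qquad P=\nabla\hat X_{s,t}(I_s),\qquad u=\hat v_{s,s}(I_s),\qquad r=a+Pu .
$$

Eulerian self-distillation (ESD) adds the mean of $|r|^2$ to $\mathcal L_b$. Each of $a,P,u$ is affine in $\hat v$, so the product $Pu$ is the only source of nonconvexity.

### 2.2 Convexifying the Eulerian residual

The flow matching term is strongly convex in $u$, and we use this curvature to absorb the product $Pu$. Fix $R\ge1$. For a symmetric set $S\subseteq\mathbb R^d$ containing $0$, define

$$
D_S(r,P)=\sup_{\xi\in S}\big\{2\xi\cdot r-|\xi|^2+R^{-2}|P^\top\xi|^2\big\}. \tag{3}
$$

We use two instances. The **full penalty** is $D=D_{\mathbb R^d}$. It is infinite when $\|P\|>R$, and

$$
D(r,P)=r^\top\big(I-R^{-2}PP^\top\big)^{-1}r\qquad\text{when }\|P\|<R. \tag{4}
$$

The **sliced penalty** averages $D_S$ over the coordinate segments $S=[-2,2]e_i$. With $P_i$ the $i$th row of $P$, it equals

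$$
D(r,P)=\frac1d\sum_{i=1}^d h\Big(r_i,\;1-\frac{|P_i|^2}{R^2}\Big),\qquad
h(y,m)=\begin{cases}y^2/m,&|y|<2m,\\ 4|y|-4m,&\text{otherwise.}\end{cases} \tag{5}
$$

This is a Huber loss with a Jacobian-dependent scale, and it is finite everywhere.

In both cases we set $H(g)=D(g,0)$. The function $H$ is convex, even, and zero only at the origin. For the full penalty, $H(g)=|g|^2$.

**Lemma 2.2 (Completing the square).** *For either penalty and every $c\in\mathbb R^d$, the function*

$$
(a,P,u)\mapsto R^2|u-c|^2+D(a+Pu,P)
$$

*is convex and is at least $H(a+Pc)$. Moreover, $D\ge0$, and $D(0,P)=0$ whenever $\|P\|\le R$.*

Taking $c=\dot I_s$ makes the loss of each sample convex. Taking $c=b_s(I_s)$ shows that the excess loss dominates the residual of the *true* drift, which is never observed.

Let $\pi=\frac12\delta_T+\frac12U([0,T])$, where the atom covers the time used for one-step sampling. We define the *convex self-distillation* objective and its excess by

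$$
\mathcal L_{\mathsf{CSD}}(\hat v)=R^2\mathcal L_b(\hat v)+\int\!\!\int_0^t\mathbb E\,D(r,P)\,ds\,\pi(dt),\qquad
\mathcal E(\hat v)=\mathcal L_{\mathsf{CSD}}(\hat v)-R^2\mathcal L_b(b). \tag{6}
$$

The objective is the mean, over $(x_0,x_1)$, $s\sim U([0,T])$ and $t\sim\pi$, of the sample loss

$$
T\big(R^2|u-\dot I_s|^2+\mathbf 1_{s\le t}\,D(r,P)\big). \tag{7}
$$

**Theorem 2.3 (Convex self-distillation).** *Under Assumption 2.1, the following hold for either penalty.*

*(i) (Convexity.) For every draw, the sample loss (7) is convex in $\hat v$.*

*(ii) (Error bound.) For every model and every $s\in[0,T]$,*

$$
\int_{[s,T]}\mathbb E\,H\big(\hat X_{s,t}(I_s)-X_{s,t}(I_s)\big)\,\pi(dt)\le\mathcal E(\hat v).
$$

*In particular, the full penalty gives*

$$
\mathsf W_2^2(\hat X_{0,T}\sharp\rho_0,\rho_T)\le2\,\mathcal E(\hat v).
$$

*The sliced penalty gives the same bound on $\mathsf W_2^2/d$ after both laws are clipped to $[-1,1]^d$.*

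*(iii) (Exactness.) Suppose $\|\nabla X_{s,t}\|\le R$ for all $s\le t\le T$. Then the flow map minimizes (6), and $\mathcal E=\mathcal L_{\mathsf{CSD}}-\min\mathcal L_{\mathsf{CSD}}$. Every minimizer satisfies $\hat X_{s,t}=X_{s,t}$ on the support of $\rho_s$, for all $s\le t$.*

The change to the ESD penalty is small. When $\|P\|\le R/\sqrt2$, the quantity (4) lies between $|r|^2$ and $2|r|^2$. Lemma A.1 gives an explicit valid $R$ for every compactly supported target. For a $\mu$-strongly log-concave target, $R^2=1+1/\mu$ is valid in every dimension.

### 2.3 Characterizing convex objectives

We next show that the form of (4), and the presence of $R$, are dictated by convexity.

**Proposition 2.4 (Extremality).** *Let $\Psi(a,P,u)\in[0,\infty]$ be such that $R^2|u|^2+\Psi$ is convex. Suppose that $\Psi=0$ whenever $r=a+Pu=0$ and $\|P\|\le M$. Then*

$$
\Psi(a,P,u)\le R^2\,r^\top(M^2I-PP^\top)^{-1}r\qquad\text{for }\|P\|<M.
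$$

With $M=R$, this identifies (4) as the largest pointwise penalty that makes the loss convex and vanishes on all $R$-Lipschitz solutions. Letting $M\to\infty$ shows that only $\Psi=0$ can vanish on all solutions. In particular, no weight on $\mathcal L_b$, however large, makes the ESD integrand convex.

The other two families of Boffi et al. (2025) meet a different obstruction.

**Proposition 2.5 (Convex losses cannot compose).** *Fix a training sample, and let $\ell$ be a real-valued convex function on the space of models. Suppose $\ell$ is computed by reading values and first derivatives of $\hat v$ at finitely many points, each of which may depend on earlier readings. Then $\ell$ depends only on the values and first derivatives of $\hat v$ at a fixed finite set of points.*

Lagrangian and progressive losses depend on the network at the moving point $\hat X_{s,t}(I_s)$. No reweighting or regularizer of this kind can make their sample losses finite and convex while keeping that dependence.

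### 2.4 A convex objective for arbitrary targets

For multimodal data, the value of $R$ needed for exactness can be enormous. Take $\rho_1=\frac12(\delta_{e_1}+\delta_{-e_1})$ and the linear interpolant. Formula (13) below, evaluated at the fixed point $x=0$, gives

$$
\|\nabla X_{0,T}(0)\|=(1-T)\exp\Big(\frac{T^2}{2(1-T)^2}\Big).
$$

The exponential appears because the Jacobians of successive short flows multiply.

To stop this multiplication, we round the state to a randomly shifted lattice after each short flow. Inside a lattice cell, the rest of the trajectory is constant, so its Jacobian is forgotten. The random shift, or *dither*, ensures that rounding barely changes the law and that any given point is rarely near a cell boundary. Since rounding does not depend on the model, it preserves convexity.

**Setting.** Let $I_t=(1-t)x_0+tx_1$, with $x_0\sim\mathsf N(0,I)$ independent of $x_1$. Let $\rho_1$ be any probability measure on the closed unit ball, and let $\Pi$ be the projection onto that ball. For $\varepsilon\in(0,1]$, set

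$$
K=\Big\lceil\frac{4d}{\varepsilon^2}\Big\rceil,\quad
s_k=\frac{\sqrt k}{1+\sqrt k},\quad T=s_K,\quad
\delta_k=(1-s_k)\Big(\frac{\varepsilon}{K\sqrt d}\Big)^{1/2},\quad
\lambda=\frac{128\,(Kd)^{5/2}}{\varepsilon^{3}}. \tag{8}
$$

Thus $\lambda=O(d^5\varepsilon^{-8})$.

**The dithered flow map.** Let $\omega_1,\dots,\omega_K$ be uniform on $[0,1)^d$, independent of each other and of $(x_0,x_1)$. With $\lfloor\cdot\rceil$ denoting coordinatewise rounding to the nearest integer, define

$$
Q_k(x)=\delta_k\big(\lfloor x/\delta_k+\omega_k\rceil-\omega_k\big),\qquad
Z^{K+1}=\Pi,\qquad Z^k=Z^{k+1}\circ Q_k\circ X_{s_{k-1},s_k}. \tag{9}
$$

We aim to learn $Z^1$ without simulating it.

**Model and loss.** A model $f$ consists of a measurable velocity $\hat b$ and measurable maps

$$
\hat X^k_s(x)=\hat X^k_s(x;\omega_k,\dots,\omega_K),\qquad k=1,\dots,K,
$$

that are $C^1$ in $(s,x)\in[s_{k-1},s_k]\times\mathbb R^d$. These can be one network with an index input and masked noise. We fix $\hat X^{K+1}_T=\Pi$, and we define the jump residuals

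$$
J_k=\hat X^k_{s_k}(I_{s_k})-\hat X^{k+1}_{s_k}\big(Q_k(I_{s_k})\big).
$$

On the $k$th interval, write $a=\partial_s\hat X^k_s(I_s)$, $P=\nabla\hat X^k_s(I_s)$ and $u=\hat b_s(I_s)$. The *dithered self-distillation* objective is

$$
\mathcal L_{\mathsf{DSD}}(f)=\int_0^T\mathbb E\Big[\lambda|u-\dot I_s|^2+|a+Pu|+\frac{\|P\|_F^2}{4\lambda}\Big]ds+\sum_{k=1}^K\mathbb E|J_k| . \tag{10}
$$

Its sample loss is $T[\cdots]+K|J_k|$, where $[\cdots]$ is the bracket in (10) and $s,k$ are drawn uniformly. Its excess is $\mathcal E(f)=\mathcal L_{\mathsf{DSD}}(f)-\lambda\mathcal L_b(b)$.

A sample is generated by the single evaluation $\Pi\hat X^1_0(x_0;\omega)$. We call its law $\hat\rho$.

**Theorem 2.6 (One-step generation is a convex problem).** *The sample loss of (10) is finite and convex in $f$, and its parameters depend only on $d$ and $\varepsilon$. For every probability measure $\rho_1$ on the unit ball and every model $f$,*

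$$
\mathsf W_1(\hat\rho,\rho_1)\;\le\;\mathcal E(f)+\tfrac32\varepsilon\;\le\;\mathcal L_{\mathsf{DSD}}(f)-\inf\mathcal L_{\mathsf{DSD}}+3\varepsilon . \tag{11}
$$

*Moreover, $\mathbb E|\Pi\hat X^1_0(x_0)-Z^1(x_0)|\le\mathcal L_{\mathsf{DSD}}(f)-\inf\mathcal L_{\mathsf{DSD}}+2\varepsilon$.*

The target may be atomic, disconnected or supported on a fractal. No bound on the derivatives of the model is assumed. The last inequality shows that all near-minimizers are close to the same generator, which is how the loss avoids the symmetry obstruction of Section 1.

Boundedness is only a convenience. A target with $\mathbb E|x_1|^2\le1$ moves by at most $\varepsilon$ in $\mathsf W_1$ when projected onto the ball of radius $1/\varepsilon$. Rescaling then gives polynomial bounds in that case too.

Near-minimizers are also no more complicated than a multistep sampler. Lemma B.3 extends a velocity $\hat b$ to a model with loss at most $\lambda\mathcal L_b(\hat b)+\varepsilon$. That model is computed by one integration of $\hat b$ together with $K$ roundings and cutoffs.

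### 2.5 Discrete data

When each step of a sampler has only two outcomes, composition can be replaced by evaluating both. This gives a convex form of progressive self-distillation that is exact for every target.

Let $y\sim\rho_1$ on $\{0,1\}^d$. Set $p(w)=\mathbb P(y_k=1\mid y_{<k}=w)$, defined arbitrarily on prefixes of probability zero. Given independent uniforms $U_1,\dots,U_d$ on $[0,1]$, the sequential sampler appends the bit $\mathbf 1\{U_k<p(w)\}$ to its current prefix $w$.

The model predicts that bit by $\hat c=\hat c_k(w;U_k)\in\mathbb R$. It predicts the finished string by $\hat X_k(w;U_k,\dots,U_d)\in\mathbb R^d$, with $\hat X_{d+1}(w)=w$. In training we take $w=y_{<k}$, with $y$ independent of $U$, and minimize

$$
\mathcal L=\sum_{k=1}^d\mathbb E\big[(U_k-y_k)\hat c+(g_0-\hat c)_++(g_1-1+\hat c)_+\big],\qquad
g_j=|\hat X_k(w)-\hat X_{k+1}(wj)|_\infty .
$$

**Proposition 2.7 (Discrete targets).** *The loss $\mathcal L$ is convex in the model, and the sequential sampler minimizes it. For every $\rho_1$ and every measurable model, the law $\hat\rho$ of $\lfloor\hat X_1(\varnothing;U)\rceil$ satisfies*

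$$
\mathsf{TV}(\hat\rho,\rho_1)\le4\sqrt{d\,(\mathcal L-\min\mathcal L)}.
$$

## 3 Algorithmic aspects

> **Algorithm 1: Convex self-distillation with the sliced penalty**
>
> **input:** data, interpolant, horizon $T$, constant $R$. **repeat:**
> 1. Draw $(x_0,x_1)$, $s\sim U([0,T])$, $t\sim\pi$ and a uniform coordinate $i$.
> 2. Compute $u=\hat v_{s,s}(I_s)$ and set $\ell=TR^2|u-\dot I_s|^2$.
> 3. If $s\le t$, obtain $(a_i,P_i)$ from one vector-Jacobian product of $\hat X_{s,t}(I_s)$, and add $T\,h(a_i+P_i\cdot u,\,1-|P_i|^2/R^2)$ to $\ell$.
> 4. Take a subgradient step on $\ell$, differentiating every term.
>
> **output:** $\hat X_{s,t}(x)=x+(t-s)\hat v_{s,t}(x)$.

**Cost.** Algorithm 1 uses two network evaluations and one vector-Jacobian product per sample. The sample loss of (10) evaluates the model at four inputs, whatever the value of $K$. Its Frobenius term has the unbiased estimate $|P\xi|^2$ with $\xi\sim\mathsf N(0,I)$, which costs one Jacobian-vector product.

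**Convergence.** Consider Algorithm 1 with $w=R^2$, or the sample loss of (10) with $w=\lambda$. Let the model $f_\theta$ have parameters in a separable Hilbert space, and let $\Theta$ be the ball of radius $B$ around the initialization $\theta_0$. Let $z(\theta)$ list the quantities read by the sample loss, namely $(a_i,P_i,u)$ or $(a,P,u,J_k)$.

Assume that on $\Theta$, for every draw, $|z|\le A$, $\|\partial_\theta z\|\le\kappa$, and $\partial_\theta z$ is $\nu$-Lipschitz. These conditions hold with $\nu=0$ for Gaussian-kernel models, and for linear models whose features have bounded values and first derivatives. Put

$$
G=18\,w\,\big(1+A+\sup_s(\mathbb E|\dot I_s|^2)^{1/2}\big).
$$

The update direction is $(\partial_\theta z)^*q$, where $q$ is a subgradient of the sample loss with respect to $z$.

**Proposition 3.1 (Training from scratch).**

*(i) Run projected stochastic gradient descent on $\Theta$ with fresh samples and step size $B/(G\kappa\sqrt n)$. Let $\hat\theta$ be uniform among $\theta_0,\dots,\theta_{n-1}$. Then*

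$$
\mathbb E\,\mathcal E(f_{\hat\theta})\le\inf_{\theta\in\Theta}\mathcal E(f_\theta)+\frac{G\kappa B}{\sqrt n}+2G\nu B^2. \tag{12}
$$

*(ii) Suppose the model is jointly $C^2$ in $\theta$, time and space, and let $\bar g$ be the mean update direction at $\theta\in\Theta$. Then, for every direction $\vartheta$,*

$$
\mathcal E(f_\theta)\le\mathcal E\big(f_\theta+\partial_\theta f_\theta[\vartheta]\big)+|\bar g|\,|\vartheta|.
$$

Theorems 2.3 and 2.6 turn both statements into Wasserstein bounds. For a linear model trained on (10), $n\ge(G\kappa B/\varepsilon)^2$ steps give

$$
\mathbb E\,\mathsf W_1(\hat\rho,\rho_1)\le\inf_{\Theta}\mathcal E+3\varepsilon
$$

for every target in the unit ball. This number of steps is polynomial in $d$, $1/\varepsilon$, $A$, $\kappa$ and $B$. What remains is the approximation term $\inf_\Theta\mathcal E$, as in ordinary regression.

Part (ii) does not involve $\nu$, so it is informative for deep networks as well. A stationary point is globally optimal among all models in the linearization of the network at that point.

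## 4 Related work

**Flow maps.** The closest work is Boffi et al. (2025), whose parameterization and Eulerian residual we use. They observe that Eulerian distillation is convex once a teacher is frozen, so pre-training followed by distillation is a sequence of two convex problems. Their direct objectives are nonconvex. Their Wasserstein bounds carry a factor $e^{2\hat L}$, where $\hat L$ is the Lipschitz constant of the learned velocity. The idea of integrating the residual along trajectories is taken from Boffi et al. (2024).

**Training dynamics and error bounds.** Goldstein et al. (2026) and Shen et al. (2026) show that common stop-gradient updates are not gradients. Shen et al. (2026) and Nath et al. (2026) prove convergence of the associated population flows in function space. Nath et al. also show that unnormalized finite steps can diverge. Li et al. (2025) analyze a long sequence of separately trained regressions under a Lipschitz assumption on the flow map. Yakovlev (2026) obtains statistical rates for a global minimizer of a Lagrangian loss, with constants exponential in the inverse noise level of the data. We instead change the objective. To our knowledge, ours are the first convex objectives for training flow maps from scratch.

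**Other convex formulations.** Quantile regression learns a one-step generator by convex minimization when $d=1$ (Koenker and Bassett, 1978). The semi-dual of optimal transport is convex in any dimension, but evaluating it requires a global maximization for each sample (Hütter and Rigollet, 2021).

The unobserved drift inside a squared residual is an instance of the double-sampling problem in reinforcement learning (Baird, 1995). Known remedies lead to a saddle point (Dai et al., 2018), or control the residual only in a weak kernel norm (Feng et al., 2019).

**Techniques.** Convexity in the case (4) can also be read off from a Schur complement and the convexity of the matrix fractional function (Boyd and Vandenberghe, 2004). Tobenkin et al. (2010) maximize over an auxiliary vector to obtain convex error bounds in system identification. The hinge terms in Section 2.5 are in the spirit of McCormick (1976).

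Subtractive dither is classical (Schuchman, 1964). Randomly shifted rounding appears in derandomization (Saks and Zhou, 1999) and in diffusion-based compression (Yang et al., 2025). Chen et al. (2023a) avoid exponential factors in a *multistep* sampler by alternating short flows with Langevin steps. Passing a sampler's noise to a one-step network appears in McCallum et al. (2026) and, for inverse-CDF token sampling, in Draxler et al. (2025).

## 5 Conclusion

We showed that a one-step generator can be trained from data by minimizing one convex loss. The curvature of flow matching makes the Eulerian residual convex, and dithering makes the constants polynomial for every bounded target.

The results have three main limitations. First, as for flow matching, convexity in the function does not give convexity in the weights of a deep network. Second, the exponents in (8) are large and unoptimized, and the dithered generator reads $(K+1)d$ noise coordinates. Third, we report no experiments. Objectives (6) and (10) differentiate through spatial Jacobians, which Boffi et al. (2025) found unstable for image networks, so their behavior at scale remains to be tested.

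## A Background on the probability flow

The following estimates are standard. The second follows the argument of Kim and Milman (2012).

**Lemma A.1.** *Let $I_s=(1-s)x_0+sx_1$, with $x_0\sim\mathsf N(0,I)$ independent of $x_1$. Let $T<1$ and $\gamma_s=s^2/(1-s)^2$. Assumption 2.1 holds in both cases below, with the stated bound for $s\le t\le T$.*

*(i) If $|x_1|\le r_0$ almost surely, then $\|\nabla X_{s,t}\|\le\exp\big(r_0^2(\gamma_t-\gamma_s)/2\big)$.*

*(ii) If $\rho_1$ is $\mu$-strongly log-concave, then $\|\nabla X_{s,t}\|^2\le1+1/\mu$.*

*Proof.* We have $b_s(x)=(\mathbb E[x_1\mid I_s=x]-x)/(1-s)$. The conditional law of $x_1$ is proportional to

$$
\exp\Big(\frac{s\,x\cdot x_1}{(1-s)^2}-\frac{\gamma_s|x_1|^2}{2}\Big)\rho_1(dx_1).
$$

In both cases we may differentiate under the integral. Hence $b$ is smooth and

$$
\nabla b_s(x)=\frac{\dot\gamma_s}{2}\,C_s(x)-\frac{I}{1-s},\qquad C_s(x)=\operatorname{Cov}(x_1\mid I_s=x). \tag{13}
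$$

If $\nabla b_\tau\preceq c_\tau I$ for all $\tau$, Grönwall's inequality gives $\|\nabla X_{s,t}\|\le\exp\int_s^tc_\tau\,d\tau$.

In case (i), $0\preceq C_s\preceq r_0^2I$, and the claim follows.

In case (ii), the conditional law is $(\mu+\gamma_s)$-strongly log-concave. Its covariance is therefore at most $(\mu+\gamma_s)^{-1}I$ (Brascamp and Lieb, 1976). We may then take $c_s=\frac12\frac{d}{ds}\log q_s$, where $q_s=\mu(1-s)^2+s^2$, so that $\|\nabla X_{s,t}\|^2\le q_t/q_s$. Finally, $q_t\le\max(q_s,1)$ by convexity, and $q_s\ge\mu/(1+\mu)$. ∎

## B Proofs

### B.1 The exact objective

**Proof of Lemma 2.2.** Expanding the square on the right gives the identity

$$
R^2|u-c|^2+2\xi\cdot(a+Pu)+R^{-2}|P^\top\xi|^2=\big|R(u-c)+R^{-1}P^\top\xi\big|^2+2\xi\cdot(a+Pc).
$$

For fixed $\xi$, the right side is convex in $(a,P,u)$. Subtracting $|\xi|^2$ and taking the supremum over $S$ preserves convexity. Dropping the square shows that this supremum is at least $D_S(a+Pc,0)$.

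The choice $\xi=0$ gives $D_S\ge0$. If $r=0$ and $\|P\|\le R$, the expression maximized in (3) is nonpositive, so $D_S=0$. All these properties survive averaging over $S$. ∎

**Proof of Theorem 2.3.** Part (i) is Lemma 2.2 with $c=\dot I_s$, since $(a,P,u)$ is affine in $\hat v$. When $s>t$, only the convex flow matching term is present.

For part (ii), apply (1) and discard the nonnegative flow matching excess at times after $t$. Lemma 2.2 with $c=b_\tau(I_\tau)$ then gives

$$
\mathcal E(\hat v)\ge\int\!\!\int_0^t\mathbb E\,H\big(g_{\tau,t}(I_\tau)\big)\,d\tau\,\pi(dt),\qquad
g_{\tau,t}=\partial_\tau\hat X_{\tau,t}+\nabla\hat X_{\tau,t}\,b_\tau. \tag{14}
$$

Let $Y_\tau=X_{0,\tau}(x_0)$, which has law $\rho_\tau$. Since $\hat X_{t,t}$ is the identity, the chain rule gives

$$
X_{s,t}(Y_s)-\hat X_{s,t}(Y_s)=\hat X_{t,t}(Y_t)-\hat X_{s,t}(Y_s)=\int_s^tg_{\tau,t}(Y_\tau)\,d\tau .
$$

Extend the integrand by zero to $[0,1]$. Because $H$ is even and convex with $H(0)=0$, Jensen's inequality yields

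$$
\mathbb E\,H\big(\hat X_{s,t}(I_s)-X_{s,t}(I_s)\big)\le\int_s^t\mathbb E\,H\big(g_{\tau,t}(I_\tau)\big)\,d\tau .
$$

Integrating against $\pi$ and using (14) proves the first bound.

Now take $s=0$ and keep only the atom at $T$. This gives $\mathbb E\,H(\hat X_{0,T}(x_0)-X_{0,T}(x_0))\le2\mathcal E$, which is the Wasserstein bound for the full penalty. For the sliced penalty, use $h(y,1)\ge\min(y^2,4)$. The squared distance between the clipped versions of two points $x,x'$ is then at most $d\,H(x-x')$.

For part (iii), the flow map corresponds to the $C^1$ model

$$
v_{s,t}(x)=\int_0^1b_{s+\tau(t-s)}\big(X_{s,s+\tau(t-s)}(x)\big)\,d\tau .
$$

This model has $v_{s,s}=b_s$ and $\|P\|\le R$, and it has $r=0$ by (2). Hence $\mathcal E(v)=0$, which is the minimum by (14).

Conversely, suppose $\mathcal E(\hat v)=0$. For each $s$, part (ii) shows that $\hat X_{s,t}(x)=X_{s,t}(x)$ for almost every $t\in[s,T]$ and $\rho_s$-almost every $x$. Continuity extends this to all $t\in[s,T]$ and all $x$ in the support of $\rho_s$. ∎

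### B.2 The characterization

**Proof of Proposition 2.4.** Take a singular value decomposition of $P/M$, and replace each singular value by a random sign with that mean. After multiplying by $M$, we obtain a finitely supported random matrix $P'$ with $\mathbb EP'=P$ and $P'P'^\top=M^2I$. Set

$$
\xi=(M^2I-PP^\top)^{-1}r,\qquad u'=u+(P-P')^\top\xi,\qquad a'=-P'u'.
$$

Then $\Psi(a',P',u')=0$ and $\mathbb Eu'=u$. Moreover,

$$
\mathbb Ea'=-Pu-PP^\top\xi+M^2\xi=a,\qquad
\mathbb E|u'|^2=|u|^2+M^2|\xi|^2-|P^\top\xi|^2=|u|^2+\xi\cdot r .
$$

Jensen's inequality gives $R^2|u|^2+\Psi(a,P,u)\le R^2\,\mathbb E|u'|^2$, which is the claim. ∎

**Proof of Proposition 2.5.** Run the procedure on the zero model. Let $N$ be the subspace of models whose values and first derivatives vanish at all the points read. On any $g\in N$, the procedure reads the same points and receives the same answers. Hence $\ell(g)=\ell(0)$.

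For any model $f$, any $g\in N$ and any $\tau\in(0,1)$, convexity gives

$$
\ell(f+g)\le(1-\tau)\,\ell\Big(\frac f{1-\tau}\Big)+\tau\,\ell\Big(\frac g\tau\Big)=(1-\tau)\,\ell\Big(\frac f{1-\tau}\Big)+\tau\,\ell(0).
$$

A finite convex function is continuous on the line $\mathbb Rf$. Letting $\tau\to0$ therefore gives $\ell(f+g)\le\ell(f)$. Replacing $(f,g)$ by $(f+g,-g)$ gives equality. ∎

### B.3 The dithered objective

We use repeatedly that, for each fixed $x$, the vector $(Q_k(x)-x)/\delta_k$ is uniform on $[-\frac12,\frac12]^d$. This holds because $x/\delta_k+\omega_k$ is uniform modulo $\mathbb Z^d$.

We also need an analogue of Lemma 2.2. For a unit vector $\xi$, we have $\|P\|_F^2=|P^\top\xi|^2+\|(I-\xi\xi^\top)P\|_F^2$. Therefore

$$
\begin{aligned}
&\lambda|u-c|^2+|a+Pu|+\frac{\|P\|_F^2}{4\lambda}\\
&\qquad=\max_{|\xi|=1}\Big\{\lambda\Big|u-c+\frac{P^\top\xi}{2\lambda}\Big|^2+\frac{\|(I-\xi\xi^\top)P\|_F^2}{4\lambda}+\xi\cdot(a+Pc)\Big\}.
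\end{aligned} \tag{15}
$$

The left side is thus convex in $(a,P,u)$ and is at least $|a+Pc|$.

We first show that rounding nearly preserves the law of the interpolant.

**Lemma B.1 (Rounding error).** *For each $k$, $\ \mathsf{TV}\big(\mathrm{Law}(Q_k(I_{s_k})),\rho_{s_k}\big)\le\varepsilon/(8K)$.*

*Proof.* Put $\delta^2=\varepsilon/(K\sqrt d)$. Let $V,V'$ be uniform on $[-\frac12,\frac12]^d$, independent of each other and of $(x_0,x_1)$. Then $Q_k(I_{s_k})$ has the law of $(1-s_k)(x_0+\delta V)+s_kx_1$. By data processing, it suffices to compare $x_0+\delta V$ with $x_0$.

The density ratio of these two laws is $\mathbb E_V\exp(\delta V\cdot x-\delta^2|V|^2/2)$. Its second moment under the Gaussian is

$$
1+\chi^2=\mathbb E\,e^{\delta^2V\cdot V'}=\big(\mathbb E\cosh(\delta^2V_1V_1')\big)^d\le e^{d\delta^4/32}\le1+\frac{\varepsilon^2}{16K^2}.
$$

Here we used $|V_1V_1'|\le\frac14$, $\cosh y\le e^{y^2/2}$, and $e^y\le1+2y$ on $[0,1]$. The claim follows from $\mathsf{TV}\le\frac12\sqrt{\chi^2}$. ∎

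Next we show that errors add across intervals.

**Lemma B.2 (Error bound).** *Every model satisfies*

$$
\mathbb E|\Pi\hat X^1_0(x_0)-Z^1(x_0)|\le\mathcal E(f)+\frac\varepsilon4,\qquad
\mathsf W_1(\hat\rho,\rho_1)\le\mathcal E(f)+\frac{3\varepsilon}2 .
$$

*Proof.* Let $g^k_s=\partial_s\hat X^k_s+\nabla\hat X^k_s\,b_s$. By (1), and by (15) with $c=b_s(I_s)$,

$$
\sum_{k=1}^K\Big(\int_{s_{k-1}}^{s_k}\mathbb E|g^k_s(I_s)|\,ds+\mathbb E|J_k|\Big)\le\mathcal E(f). \tag{16}
$$

Let $Y_s=X_{0,s}(x_0)$, which has law $\rho_s$ and is independent of $\omega$. For $1\le k\le K+1$, define

$$
\phi_k(x)=\mathbb E_\omega\big|\Pi\hat X^k_{s_{k-1}}(x)-Z^k(x)\big|\in[0,2],\qquad \Delta_k=\mathbb E\,\phi_k(Y_{s_{k-1}}).
$$

Then $\Delta_{K+1}=0$. By (9), $Z^k(Y_{s_{k-1}})=Z^{k+1}(Q_k(Y_{s_k}))$. Since $\Pi$ is 1-Lipschitz, the triangle inequality and the chain rule give

$$
\begin{aligned}
\big|\Pi\hat X^k_{s_{k-1}}(Y_{s_{k-1}})-Z^k(Y_{s_{k-1}})\big|
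\le{}&\int_{s_{k-1}}^{s_k}|g^k_s(Y_s)|\,ds+\big|\hat X^k_{s_k}(Y_{s_k})-\hat X^{k+1}_{s_k}(Q_k(Y_{s_k}))\big|\\
&+\big|(\Pi\hat X^{k+1}_{s_k}-Z^{k+1})(Q_k(Y_{s_k}))\big| .
\end{aligned}
$$

The mean of the first two terms is the $k$th summand in (16).

In the last term, both maps depend only on $\omega_{k+1},\dots,\omega_K$, which are independent of $Q_k(Y_{s_k})$. Its mean is therefore $\mathbb E\,\phi_{k+1}(Q_k(Y_{s_k}))$. By Lemma B.1, this is at most $\Delta_{k+1}+\varepsilon/(4K)$. Summing over $k$ gives $\Delta_1\le\mathcal E(f)+\varepsilon/4$, which is the first claim.

It remains to compare the law of $Z^1(x_0)$ with $\rho_1$. We have $Z^1(x_0)=\Pi W_K$, where $W_0=x_0$ and $W_k=Q_k(X_{s_{k-1},s_k}(W_{k-1}))$. Each step applies a Markov kernel. By Lemma B.1 and induction, the law of $W_k$ is within $k\varepsilon/(8K)$ of $\rho_{s_k}$ in total variation. The unit ball has diameter two, so

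$$
\mathsf W_1\big(\mathrm{Law}(Z^1(x_0)),\Pi\sharp\rho_T\big)\le\varepsilon/4.
$$

Finally,

$$
\mathsf W_1(\Pi\sharp\rho_T,\rho_1)\le\mathbb E|I_T-x_1|\le\frac{1+\sqrt d}{1+\sqrt K}\le\varepsilon .
$$

Adding the three bounds proves the second claim. ∎

Last, we show that the excess can be made small even though $\lambda$ is only polynomial. This is the step that needs dithering.

**Lemma B.3 (Extension).** *Let $\hat b$ be $C^1$ with a bounded spatial Jacobian. Suppose its flow map $\Phi$ satisfies $\|\nabla\Phi_{s,s_k}\|\le2$ for all $k$ and all $s\in[s_{k-1},s_k]$. Then some model $f$ with velocity $\hat b$ has*

$$
\mathcal L_{\mathsf{DSD}}(f)\le\lambda\mathcal L_b(\hat b)+\varepsilon.
$$

*Proof.* Let $\eta=\varepsilon/(4Kd)$. Choose a smooth cutoff $\psi:\mathbb R^d\to[0,1]$ such that

- $\psi$ is compactly supported in $(-\frac12,\frac12)^d$;
- $\psi=1$ on a neighborhood of $C=[-\frac12+\eta,\frac12-\eta]^d$;
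- $|\nabla\psi|\le2/\eta$.

To obtain one, take the function of $|y|_\infty$ that falls linearly from one at $\frac12-\frac{3\eta}4$ to zero at $\frac12-\frac\eta4$, and mollify it at radius $\eta/8$.

For $k=K,\dots,1$, define

$$
F^k(y)=\psi\Big(\frac{y-Q_k(y)}{\delta_k}\Big)\,\hat X^{k+1}_{s_k}\big(Q_k(y)\big),\qquad \hat X^k_s=F^k\circ\Phi_{s,s_k}.
$$

By induction, these maps take values in the unit ball and depend only on $\omega_k,\dots,\omega_K$. The map $Q_k$ is constant on each open lattice cell, and the cutoff vanishes near the cell boundaries. Hence $F^k$ is smooth and $\hat X^k$ is $C^1$. We now bound the three distillation terms in (10).

*Eulerian residual.* It vanishes, because $\partial_s\Phi_{s,s_k}+\nabla\Phi_{s,s_k}\hat b_s=0$.

*Jumps.* Call $y$ *bad* if $(y-Q_k(y))/\delta_k\notin C$. By a union bound, a point independent of $\omega_k$ is bad with probability at most $2d\eta$. We have $|J_k|\le1$, and $J_k=0$ unless $I_{s_k}$ is bad. Therefore

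$$
\sum_{k=1}^K\mathbb E|J_k|\le2Kd\eta=\varepsilon/2.
$$

*Jacobian.* Within a cell, only the scalar cutoff varies. Thus $\nabla F^k(y)$ has rank at most one and Frobenius norm at most $2/(\eta\delta_k)$, and it vanishes unless $y$ is bad. This bound does not involve the Jacobian of $\hat X^{k+1}$. Since $\Phi_{s,s_k}(I_s)$ is independent of $\omega$,

$$
\mathbb E\|\nabla\hat X^k_s(I_s)\|_F^2\le4\cdot\frac{4}{\eta^2\delta_k^2}\cdot2d\eta=\frac{128\,K^2d^{5/2}}{\varepsilon^2(1-s_k)^2}.
$$

The grid satisfies

$$
\sum_{k=1}^K\frac{s_k-s_{k-1}}{(1-s_k)^2}=\sum_{k=1}^K\big(\sqrt k-\sqrt{k-1}\big)\frac{1+\sqrt k}{1+\sqrt{k-1}}\le2\sqrt K .
$$

The Jacobian term in (10) is therefore at most $256(Kd)^{5/2}\varepsilon^{-2}/(4\lambda)=\varepsilon/2$. ∎

**Proof of Theorem 2.6.** The points $I_s$, $I_{s_k}$ and $Q_k(I_{s_k})$ do not depend on the model, so $(a,P,u,J_k)$ is affine in $f$. Convexity of the sample loss follows from (15) with $c=\dot I_s$.

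Since $\gamma_{s_k}=k$, Lemma A.1(i) gives $\|\nabla X_{s,s_k}\|\le e^{1/2}<2$ for $s\in[s_{k-1},s_k]$. Lemma B.3 therefore applies to $\hat b=b$ and shows that $\inf\mathcal L_{\mathsf{DSD}}\le\lambda\mathcal L_b(b)+\varepsilon$. Consequently,

$$
\mathcal E(f)\le\mathcal L_{\mathsf{DSD}}(f)-\inf\mathcal L_{\mathsf{DSD}}+\varepsilon .
$$

Both claims now follow from Lemma B.2. ∎

### B.4 Discrete data

**Proof of Proposition 2.7.** Each integrand is a linear term plus positive parts of convex functions, so it is convex. It is also bounded below by $-1$, so its expectation is well defined.

Condition on $(w,U)$, which replaces $y_k$ by $p=p(w)$. Put $c=\mathbf 1\{U_k<p\}$ and $m=|U_k-p|\in[0,1]$, and subtract the model-independent term $(U_k-p)c$. Since $x_+\ge mx$, what remains is at least

$$
\begin{cases}m\hat c+m(g_0-\hat c)=mg_0,&c=0,\\ m(1-\hat c)+m(g_1-1+\hat c)=mg_1,&c=1.\end{cases}
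$$

For the sequential sampler, $\hat c=c$, $g_c=0$ and $g_{1-c}\le1$, so the remainder is zero. The sequential sampler is therefore a minimizer. Writing $m_k$ and $g^{(k)}$ for $m$ and $g_c$ at step $k$, we obtain

$$
\sum_{k=1}^d\mathbb E\big[m_k\,g^{(k)}\big]\le\mathcal E:=\mathcal L-\min\mathcal L .
$$

Now run the sequential sampler on $U$, and call its output $y^*\sim\rho_1$. The prefix $y^*_{<k}$ has the law of $y_{<k}$ and is independent of $U_k,\dots,U_d$. Hence the same bound holds along this run. Telescoping gives $|\hat X_1(\varnothing;U)-y^*|_\infty\le\sum_kg^{(k)}$.

Rounding thus returns $y^*$ unless $\sum_kg^{(k)}\ge\frac12$. For any $\tau>0$, that event has probability at most

$$
\mathbb P\big(\min_km_k<\tau\big)+\mathbb P\Big(\sum_km_kg^{(k)}\ge\frac\tau2\Big)\le2d\tau+\frac{2\mathcal E}{\tau}.
$$

The infimum over $\tau$ is $4\sqrt{d\,\mathcal E}$. ∎

### B.5 Convergence of training

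**Proof of Proposition 3.1.** Write $\ell(z)$ for the sample loss. It is a maximum of smooth convex functions over a compact index set, so its subgradients are convex combinations of their gradients. Suppose $|z|\le A$.

For Algorithm 1, these functions are $T$ times

$$
R^2|u-\dot I_s|^2+2\tau(a_i+P_i\cdot u)-\tau^2+\tau^2|P_i|^2/R^2,\qquad|\tau|\le2,
$$

with $\tau=0$ if $s>t$. Their gradients have norm at most $4+16A+2R^2(A+|\dot I_s|)$.

For (10), write each unsquared norm as a maximum over unit vectors. The gradients then have norm at most $1+K+3A+2\lambda(A+|\dot I_s|)$, and $K\le\lambda$.

In both cases $|q|\le18w(1+A+|\dot I_s|)$, so $\mathbb E|q|^2\le G^2$.

For part (i), we follow the usual regret argument (Zinkevich, 2003). Let $g_j=(\partial_\theta z_j)^*q_j$ be the direction at step $j$, and fix $\theta\in\Theta$. Convexity of $\ell$ and Taylor's formula for $z_j$ give

$$
\ell_j(z_j(\theta_j))-\ell_j(z_j(\theta))\le q_j\cdot\big(z_j(\theta_j)-z_j(\theta)\big)\le\langle g_j,\theta_j-\theta\rangle+2\nu B^2|q_j| .
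$$

Let $\sigma$ be the step size. Since projection onto $\Theta$ is nonexpansive,

$$
2\sigma\langle g_j,\theta_j-\theta\rangle\le|\theta_j-\theta|^2-|\theta_{j+1}-\theta|^2+\sigma^2|g_j|^2 .
$$

The $j$th sample is independent of $\theta_j$. Averaging over $j$ and taking expectations therefore gives

$$
\mathbb E\,\mathcal E(f_{\hat\theta})-\mathcal E(f_\theta)\le\frac{B^2}{2\sigma n}+\frac{\sigma G^2\kappa^2}{2}+2G\nu B^2 .
$$

The choice $\sigma=B/(G\kappa\sqrt n)$ proves (12).

For part (ii), $z$ is affine in the model, and derivatives in $\theta$ commute with those in time and space. The linearized model thus has readings $z(\theta)+\partial_\theta z\,\vartheta$. By convexity,

$$
\ell\big(z(\theta)+\partial_\theta z\,\vartheta\big)\ge\ell(z(\theta))+\big\langle(\partial_\theta z)^*q,\vartheta\big\rangle .
$$

Taking expectations and applying the Cauchy–Schwarz inequality completes the proof. ∎
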